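# Uniqueness of Impartial Trimmed Means in $R^n$ beyond the Class of Convex Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an $R^n$-valued random variable, $n\ge 2$, with density $g^{-\beta}$ on a convex set, $g$ convex. Let $1\le p\le2$, $\beta\ge n-1+1/p$, and let the penalty $\Phi$ be an increasing convex function of $t^p$. We show that the impartially trimmed discrepancy is a convex function of the center and we describe its minimizers over any closed convex set. There is only one if $g$ is constant on no segment. The exponent $n-\frac12$ obtained for $p=2$ also serves for Chebyshev centers. In these two cases it is best possible for uniqueness over convex sets. Over the whole space, uniqueness can fail whenever $\beta<n-1$.

## 1. Introduction

Impartial trimming lets a distribution decide which of its parts is to be discarded. Given an $R^n$-valued random variable $X$, a level $\alpha\in(0,1)$ and a penalty $\Phi$, one minimizes

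$$\frac{1}{\int\tau(X)\,dP}\int\tau(X)\,\Phi(\|X-m\|)\,dP \tag{1.1}$$

over the points $m$ and the functions $\tau:R^n\to[0,1]$ with $\int\tau(X)\,dP\ge1-\alpha$. An optimal $m$ is an impartial trimmed $\Phi$-mean. If the average is replaced by the essential supremum of $\|X-m\|$ on $\{\tau(X)>0\}$, it is an impartial trimmed Chebyshev center (CH-center). We also allow $m$ to be restricted to a closed convex set $A$, and then speak of trimmed $\Phi$-means and CH-centers *in* $A$.

Gordaliza [7] proved that solutions exist and that each trimmed $\Phi$-mean is a $\Phi$-mean of the ball retained around it. His uniqueness result [7, Theorem 14] concerns real random variables with a differentiable unimodal density, and twice differentiable convex penalties. In higher dimensions uniqueness appears as a hypothesis in the asymptotic theory [4, 6]. The statistical results known to us that establish it rely on symmetry: see [6] for elliptical laws, and [13] for related functionals under more general symmetric laws.

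Without symmetry, the available tool is the theorem of Borell [1] and Brascamp and Lieb [2]. It gives $P_X((1-\lambda)C_0+\lambda C_1)\ge\min\{P_X(C_0),P_X(C_1)\}$ for convex sets when the density is $g^{-n}$ with $g$ convex. Molchanov and Nagy [11, Proposition 3.5] use it in this range for the mass of the translates of a convex body. It implies at once the convexity statements below in the case $p=1$, which we do not claim as new. The exponent $n$ cannot be lowered in that theorem [1], and the extension of Dancs and Uhrin [5] to exponents between $n-1$ and $n$ has a weaker conclusion.

The aim of this paper is to go below the exponent $n$, using the fact that the optimal trimming sets are Euclidean balls. In Section 3 we prove an inequality for balls, with radii averaged in the $p$th power, which holds for densities $g^{-\beta}$ with $\beta\ge n-1+1/p$ and $1\le p\le2$. Section 4 contains the main result, Theorem 6. For these densities, and $\Phi$ a convex function of $t^p$, it extends the uniqueness theorem of [7] to $R^n$ without symmetry or smoothness. It also gives the exact condition for uniqueness, and shows that the necessary condition of [7] is sufficient.

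In Section 5 we prove that $n-1+1/p$ is the exact exponent for convexity when $\Phi(t)=t^p$. We also prove that $n-\frac12$ is the exact exponent for uniqueness in convex sets, both for CH-centers and for every convex function of $t^2$. For $A=R^n$ we only locate the critical exponent for these criteria in $[n-1,n-\frac12]$. In particular, unimodality, which suffices on the line, does not suffice for any $n\ge2$.

## 2. Notation

Throughout, $n\ge2$, $P$ denotes the law of $X$, and $a=1-\alpha$. We write $B(m,r)$ for the open Euclidean ball, and $m_\lambda=(1-\lambda)m_0+\lambda m_1$ for $\lambda\in[0,1]$.

For $\beta>0$, $\mathcal C_\beta$ is the class of laws with a density $f$ equal to $g^{-\beta}$ on an open convex set $D$ and to $0$ elsewhere, where $g:D\to[0,\infty)$ is convex. Thus $f$ may be infinite on a null set. The classes grow as $\beta$ decreases, and each contains all the log-concave densities. The class $\mathcal C_n$ consists of Borell's convex measures having a density. We call $f$ *strictly unimodal* if it is constant on no nondegenerate segment of $D$.

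A *penalty* is a continuous strictly increasing $\Phi:R^+\to R^+$ with $\Phi(0)=0$. We denote by $\mathcal F_p$ the set of penalties for which $t\mapsto\Phi(t^{1/p})$ is convex. So $\mathcal F_1$ is the set of all convex penalties, $\mathcal F_p\subset\mathcal F_1$ for $p\ge1$, and $t^k\in\mathcal F_p$ for $k\ge p$.

For any law $P$ and $0<t<1$, put

$$R_t(m)=\min\{r\ge0: P(\bar B(m,r))\ge t\},$$

$$V_\Phi(m)=\frac1a\int_0^a\Phi(R_t(m))\,dt,\qquad V_\infty(m)=R_a(m).$$

By [7, Lemmas 1 and 2] and the quantile transformation, $V_\Phi(m)$ is the minimum of (1.1) over $\tau$. Likewise $V_\infty(m)$ is the minimum for the Chebyshev criterion. Hence the solutions in $A$ are the minimizers of $V_\Phi$ or $V_\infty$ on $A$. For $\Phi(t)=t^2$, $V_\Phi$ is the squared distance to a measure of [3].

Each $R_t$ is $1$-Lipschitz. If $P\in\mathcal C_\beta$, then $P(B(m,r))$ is continuous in $r$, and strictly increasing while its value lies in $(0,1)$. Therefore $R_t(m)$ is the only radius giving mass $t$, and it is continuous in $t$. The minimum of (1.1) is then attained at the indicator of $B(m,R_a(m))$.

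## 3. Convexity of the Trimming Radius

We begin with a model on the half-line. For $0<\theta<1$ let $q=1/(1-\theta)$, and let $\mu_\theta$ be the measure on $(0,\infty)$ with $\mu_\theta(0,u)=u^{1/q}$. Its density is proportional to $u^{-\theta}$. For $b>0$ and $c>b^q/2$, let $H_b(c)$ be the solution $h\in(0,c)$ of

$$(c+h)^{1/q}-(c-h)^{1/q}=b. \tag{3.1}$$

For $c\le b^q/2$ put $H_b(c)=\max\{c,0\}$.

**Lemma 1.** (a) *If $\theta=1/p$ with $1<p\le2$, then $H_b^p$ is convex on $R$.*

(b) *If $\theta<1/2$, then $H_b^2$ is strictly concave on $(b^q/2,\infty)$.*

(c) *If $k\ge1$ and $k\theta<1$, there is $C=C(k,\theta)$ such that $H_b^k$ is strictly concave on $(Cb^q,\infty)$ for every $b$.*

*Proof.* Put $\kappa=q-1=q\theta$. The solutions of (3.1) are given by $(c\pm h)^{1/q}=be^{\pm s}/(2\sinh s)$, $s>0$. Both $c+h$ and $c-h$ decrease with $s$, so $c$ decreases from $\infty$ to $b^q/2$. Moreover

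$$h=\Big(\frac b{2\sinh s}\Big)^q\sinh qs .$$

Differentiation of (3.1) gives $(1+h')/(1-h')=((c+h)/(c-h))^\theta=e^{2\kappa s}$, that is, $h'=dh/dc=\tanh\kappa s$. Hence

$$G(s):=\frac{d(h^k)}{dc}=kh^{k-1}\tanh\kappa s .$$

Let $S(x)=\sinh x/x$, an increasing function. Since $\coth s-\coth qs=\sinh\kappa s/(\sinh s\,\sinh qs)$, we obtain

$$s\,\frac{G'(s)}{G(s)}=\frac1{S(2\kappa s)}-(k-1)\kappa\,\frac{S(\kappa s)}{S(s)\,S((\kappa+1)s)}. \tag{3.2}$$

In (a), take $k=p$. Then $\kappa=1/(p-1)\ge1$, so $(k-1)\kappa=1$, $S(\kappa s)\ge S(s)$ and $S(2\kappa s)\ge S((\kappa+1)s)$. Thus (3.2) is nonpositive and $G$ is a nondecreasing function of $c$. As $c\downarrow b^q/2$ we have $h\to b^q/2$ and $h'\to1$. So the two pieces of $H_b^p$ join with the same derivative, and (a) follows.

In (b), take $k=2$. Now $\kappa<1$, the two inequalities for $S$ are reversed, and (3.2) is positive.

In (c), the limit of (3.2) as $s\to0$ is $1-(k-1)\kappa>0$. It remains to note that $c/b^q$ depends only on $s$. ∎

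**Lemma 2.** *Let $1\le p\le2$. Let $\mu$ have density $\gamma^{-1/p}$ on an open interval $J$ and $0$ elsewhere, where $\gamma:J\to[0,\infty)$ is convex. Let $I_i=(c_i-h_i,c_i+h_i)$, $h_i>0$, $i=0,1$, and let $I=(c-h,c+h)$, where*

$$c=(1-\lambda)c_0+\lambda c_1,\qquad h^p=(1-\lambda)h_0^p+\lambda h_1^p .$$

*Then $\mu(I)\ge\min\{\mu(I_0),\mu(I_1)\}$.*

*Proof.* By monotone convergence we may replace $\gamma$ by $\gamma+\varepsilon$, so that the density is bounded. Suppose that $\mu(I_i)>\mu(I)$ for $i=0,1$.

Since $h\ge(1-\lambda)h_0+\lambda h_1$, some $i$ satisfies $c_i-h_i\ge c-h$. If $c+h\ge\sup J$, then $I_i\cap J\subset I$, which is impossible. Arguing in the same way at the other end, we get $\bar I\subset J$.

We use the familiar device of replacing $\gamma$ by a chord. Let $L$ be the affine function that agrees with $\gamma$ at $c\pm h$. Let $\tilde\mu$ have density $L^{-1/p}$ where $L>0$ and $+\infty$ elsewhere. By convexity, $\mu\ge\tilde\mu$ on $I$ and $\mu\le\tilde\mu$ outside $I$. Therefore

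$$\tilde\mu(I_i)-\tilde\mu(I)\ge\mu(I_i)-\mu(I)>0,\qquad i=0,1. \tag{3.3}$$

If $L$ is constant, this gives $h_0,h_1>h$, a contradiction. Otherwise, after a translation and possibly a reflection, $L(u)$ is a positive multiple of $u$, and $0<h<c$.

Let $p=1$. When $h_i<c_i$, $\tilde\mu(I_i)$ is an increasing function of $h_i/c_i$, so (3.3) yields $h_i>(h/c)c_i$. This inequality is trivial when $h_i\ge c_i$. Averaging it gives $h>h$.

Let $p>1$, $\theta=1/p$ and $b=\mu_\theta(I)$, so that $h=H_b(c)$. If $h_i\le H_b(c_i)$, then $I_i\subset(0,\infty)$ and $\mu_\theta(I_i)\le b$, contrary to (3.3). Hence, by Lemma 1(a),

$$h^p>(1-\lambda)H_b(c_0)^p+\lambda H_b(c_1)^p\ge H_b(c)^p=h^p,$$

again a contradiction. ∎

We pass to $R^n$ by localization, a method due to Payne and Weinberger, Gromov and Milman, and Lovász and Simonovits [9]. We need the following form of it, which is Klartag's theorem [8, Theorem 1.2] for Lebesgue measure.

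*Let $\psi$ be an integrable function on $R^n$ with bounded support and $\int\psi=0$. There exist a partition of $R^n$ into sets $\omega$, a measure $\nu$ on this partition, and measures $\sigma_\omega$ carried by $\omega$, such that Lebesgue measure equals $\int\sigma_\omega\,d\nu(\omega)$ and, for $\nu$-almost every $\omega$:*

(i) $\int\psi\,d\sigma_\omega=0$;

(ii) *either $\omega$ is a point, or $\omega$ is an interval of a line and $\sigma_\omega$ has density $\ell^{n-1}$ with respect to length on an open interval (and $0$ elsewhere), with $\ell$ positive and concave.*

The sets $\omega$ are called needles. For smooth $g>0$, the exponents $n-1<\beta<n$ correspond to generalized dimension $n-\beta\in(0,1)$, a range considered for other purposes in [8, 10].

**Theorem 3.** *Let $1\le p\le2$ and $P\in\mathcal C_{n-1+1/p}$. If $r_0,r_1>0$ and $r_\lambda^p=(1-\lambda)r_0^p+\lambda r_1^p$, then*

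$$P(B(m_\lambda,r_\lambda))\ge\min\{P(B(m_0,r_0)),\,P(B(m_1,r_1))\}. \tag{3.4}$$

*Consequently $R_t^p$ is convex on $R^n$ for every $t\in(0,1)$.*

*Proof.* Write $B_\lambda=B(m_\lambda,r_\lambda)$. We may assume that the minimum is positive and, decreasing one radius, that $P(B_0)=P(B_1)$. Apply the decomposition to $\psi=(1_{B_0}-1_{B_1})f$ and put $P_\omega=f\sigma_\omega$. For almost every $\omega$ this measure is finite and $P_\omega(B_0)=P_\omega(B_1)=:b_\omega$. It suffices to show that

$$P_\omega(B_\lambda)\ge b_\omega. \tag{3.5}$$

Assume $b_\omega>0$. If $\omega$ is a point, it belongs to $B_0\cap B_1\subset B_\lambda$, and (3.5) holds.

Otherwise, parametrize the line containing $\omega$ by length. On an open interval $J$ the density of $P_\omega$ is

$$\ell^{n-1}g^{-(n-1+1/p)}=\gamma^{-1/p},\qquad \gamma=g^{k+1}/\ell^{k},\quad k=p(n-1),$$

and it vanishes elsewhere. The function $(x,y)\mapsto y(x/y)^{k+1}$ is convex on $[0,\infty)\times(0,\infty)$, nondecreasing in $x$ and nonincreasing in $y$. Hence $\gamma$ is convex.

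Let $c_\lambda$ be the coordinate of the projection of $m_\lambda$ on the line, and $d_\lambda$ the distance from $m_\lambda$ to the line. Then $c_\lambda$ is affine and $d_\lambda$ is convex in $\lambda$. For $i=0,1$, the ball $B_i$ meets the line in $(c_i-h_i,c_i+h_i)$, where $h_i^2+d_i^2=r_i^2$. The interval $I$ of Lemma 2 satisfies $P_\omega(I)\ge b_\omega$.

Since $1\le p\le2$, we have $d_\lambda^p\le(1-\lambda)d_0^p+\lambda d_1^p$, and $N(x,y)=(|x|^{2/p}+|y|^{2/p})^{p/2}$ is a norm. Therefore

$$(h^2+d_\lambda^2)^{p/2}=N(h^p,d_\lambda^p)\le(1-\lambda)N(h_0^p,d_0^p)+\lambda N(h_1^p,d_1^p)=r_\lambda^p .$$

Thus $I\subset B_\lambda$, and (3.5) is proved. The last assertion follows on taking $r_i=R_t(m_i)$. ∎

## 4. Uniqueness in the Case of $R^n$-Valued Random Variables

Convexity still allows a segment of solutions. The next result shows how such a segment can arise.

**Proposition 4.** *Let $P\in\mathcal C_{n-1/2}$ and $m_0\ne m_1$. Suppose that $P(B(m_\lambda,r))=b\in(0,1)$ for all $\lambda\in[0,1]$. Then*

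$$f\text{ is constant on the segment }[x,\,x+m_1-m_0]\text{ for almost every }x\in B(m_0,r). \tag{4.1}$$

*Proof.* Take $m_0=0$ and $m_1=Le$, with $\|e\|=1$ and $L>0$. Let $\pi$ be the orthogonal projection onto $e^\perp$. We divide the proof into four steps.

*Step 1. The restrictions of $P$ to $B_0$ and $B_1$ have the same image under $\pi$.*

We use the proof of Theorem 3 with $p=2$, $\lambda=1/2$ and $r_0=r_1=r$. Equality holds in (3.4), and hence in (3.5) for almost every $\omega$.

Consider such a needle which is not a point, is not parallel to $e$, and has $b_\omega>0$. The parallelogram law gives $d_{1/2}^2<(d_0^2+d_1^2)/2$, so

$$r^2-d_{1/2}^2>(h_0^2+h_1^2)/2=h^2 .$$

The chord of $B_{1/2}$ therefore extends beyond $I$ on both sides. Its mass is $b_\omega$, while $P_\omega(I)\ge b_\omega$. Since the density of $P_\omega$ is positive on the interval $J$, it follows that $J\subset I$ and that $P_\omega$ has total mass $b_\omega$. So $P_\omega$ is carried by $B_0\cap B_1$, and $\psi=0$ $\sigma_\omega$-a.e.

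The same conclusion is clear if $b_\omega=0$ or if $\omega$ is a point. On the remaining needles $\pi$ is constant. Thus, for every bounded Borel function $\varphi$, we have $\int\varphi(\pi x)\psi(x)\,d\sigma_\omega=0$ for almost every $\omega$. Integration in $\omega$ completes the step.

*Step 2. Reduction to lines parallel to $e$.*

For $y\in e^\perp$ with $\|y\|<r$, write $h=h(y)=(r^2-\|y\|^2)^{1/2}$ and

$$F_y(t)=\int_{t-h}^{t+h}f(y+ue)\,du,\qquad 0\le t\le L .$$

For almost every $y$, $f$ is integrable on the line and, by Step 1, $F_y(0)=F_y(L)$. Lemma 2, with $p=2$ and $\gamma=g^{2n-1}$, gives $F_y(t)\ge F_y(0)$. But $\int F_y(t)\,dy=b$ for every $t$. Using rational $t$ and continuity, we see that $F_y$ is constant for almost every $y$.

Call these $y$ good. For a good $y$,

$$f(y+(t-h)e)=f(y+(t+h)e)\quad\text{for a.e. }t\in(0,L). \tag{4.2}$$

*Step 3. Two alternatives.*

Let $J_y=\{u:y+ue\in D\}$ and $E=\pi(D\cap B_0)$, a nonempty open convex set. We claim that every good $y\in E$ satisfies one of the following:

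(I) $J_y\subset[L-h,h]$;

(II) $J_y\supset(-h,L+h)$, and $f(y+ue)$ is constant for $u\in(-h,L+h)$.

By (4.2), the open intervals $(J_y+h)\cap(0,L)$ and $(J_y-h)\cap(0,L)$ differ by a null set, so they coincide. If they are empty, then $J_y$ meets $(-h,h)$ and misses both $(-h,L-h)$ and $(h,L+h)$. This gives (I).

If they are not empty, they equal $(0,L)$. Indeed, an endpoint inside $(0,L)$ would force two corresponding endpoints of $J_y+h$ and $J_y-h$ to be equal. Hence $J_y\supset(-h,L+h)$, and the convex function $g_y(u)=g(y+ue)$ satisfies $g_y(t-h)=g_y(t+h)$ for all $t\in(0,L)$. Its nondecreasing right derivative is then constant on each $[t-h,t+h]$, and the constant must be $0$. This gives (II).

*Step 4. Alternative (I) does not occur.*

The length $w(y)$ of $J_y$ is concave on $E$, so it is either continuous or identically infinite. In case (I) we have $w\le2h-L$, and in case (II) we have $w\ge2h+L$. The good points are dense and $E$ is connected. Hence the same alternative holds at all good points of $E$.

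Since $0<b<1$, the open convex set $D$ meets the boundary of $B_0$. It therefore contains a boundary point $x$ with $\langle x,e\rangle\ne0$. The line through $x$ parallel to $e$ crosses the sphere at $x$, so the open set $(D\setminus\bar B_0)\cap\pi^{-1}(E)$ is nonempty. It meets the line over some good $y\in E$, and there (I) fails.

Thus (II) holds for all good $y\in E$. For good $y\notin E$ we have $F_y\equiv0$, so $f(y+ue)=0$ for $u\in(-h,L+h)$. This proves (4.1). ∎

*Remark 5.* Suppose conversely that (4.1) holds with $r=R_t(m_0)$. Then the restriction of $P$ to $B(m_1,r)$ is a translate of its restriction to $B(m_0,r)$. Hence $R_s(m_1)=R_s(m_0)$ for all $s\le t$.

We can now prove the main result.

**Theorem 6** (Uniqueness). *Let $n\ge2$, $\alpha\in(0,1)$, and let $A\subset R^n$ be nonempty, closed and convex. Let $1\le p\le2$, $P\in\mathcal C_{n-1+1/p}$ and $\Phi\in\mathcal F_p$. Then:*

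(a) *$V_\Phi$ is convex, and the impartial trimmed $\Phi$-means in $A$ form a nonempty compact convex set $M$.*

(b) *A point $m_0\in A$ belongs to $M$ if and only if it minimizes on $A$ the function*

$$U(m)=\frac1a\int_{B(m_0,R_a(m_0))}\Phi(\|x-m\|)\,dP(x).$$

(c) *If $m_0\in M$ and $m_1\in A$, then $m_1\in M$ if and only if (4.1) holds with $r=R_a(m_0)$.*

(d) *If $f$ is strictly unimodal, there is exactly one impartial trimmed $\Phi$-mean in $A$.*

*If $P\in\mathcal C_{n-1/2}$, then (a), (c) and (d) hold for the impartial trimmed CH-centers in $A$, with $V_\infty^2$ in place of $V_\Phi$.*

*Proof.* (a) The function $\Phi(R_t)$ is an increasing convex function of $R_t^p$. It is convex by Theorem 3, and so is $V_\Phi$. Two balls of masses $t$ and $1-t/2$ must meet, so $R_t(m)\ge\|m\|-R_{1-t/2}(0)$. Since $\Phi$ is unbounded, $V_\Phi(m)\ge\frac12\Phi(R_{a/2}(m))\to\infty$ as $\|m\|\to\infty$. This proves (a).

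(b) We have $U\ge V_\Phi$, with equality at $m_0$. This gives necessity, as in [7].

For sufficiency, note that the convex function $\Phi$ has at most countably many corners and that spheres are $P$-null. By dominated convergence, $U$ is differentiable at $m_0$. Every subgradient of $V_\Phi$ at $m_0$ is a subgradient of $U$ there, so it equals $\nabla U(m_0)$. If $m_0$ minimizes $U$ on $A$, then for all $m\in A$

$$V_\Phi(m)-V_\Phi(m_0)\ge\langle\nabla U(m_0),m-m_0\rangle\ge0 .$$

(c) Sufficiency follows from Remark 5. For necessity, let $m_0\ne m_1$ belong to $M$, so that $V_\Phi(m_\lambda)$ is constant. For each $\lambda$, the function

$$t\mapsto(1-\lambda)\Phi(R_t(m_0))+\lambda\Phi(R_t(m_1))-\Phi(R_t(m_\lambda))$$

is continuous, nonnegative and has integral $0$ on $(0,a]$. Hence $\Phi(R_t(m_\lambda))$ is affine in $\lambda$ for every $t\in(0,a]$.

The continuous function $\Delta(t)=\Phi(R_t(m_1))-\Phi(R_t(m_0))$ also has integral $0$. Let $t_0$ be its largest zero in $(0,a]$. Then $R_{t_0}(m_\lambda)$ does not depend on $\lambda$. Since $\mathcal C_{n-1+1/p}\subset\mathcal C_{n-1/2}$, Proposition 4 gives (4.1) with $r=R_{t_0}(m_0)$. By Remark 5, $\Delta=0$ on $(0,t_0]$.

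If $t_0<a$, then $\Delta$ has a constant nonzero sign on $(t_0,a]$, and its integral cannot vanish. So $t_0=a$, as required.

(d) The set $D\cap B(m_0,R_a(m_0))$ has positive measure. Hence (4.1) with $m_1\ne m_0$ produces a segment in $D$ on which $f$ is constant.

For CH-centers, $V_\infty^2=R_a^2$ is convex by Theorem 3, and it tends to infinity. On a segment of minimizers $R_a$ is constant, so Proposition 4 and Remark 5 apply directly. ∎

*Remark 7.* Part (b) says that every fixed point of the iteration "retain the nearest mass $a$, then recompute the $\Phi$-mean" is globally optimal. This iteration is the population analogue, for location, of the concentration step of [12].

**Example.** Let $\|\cdot\|_K$ be the gauge of a strictly convex body $K$, not necessarily symmetric, with $0$ in its interior. The density

$$f(x)=C\,\|x\|_K^{-(n-1/2)}e^{-\|x\|_K}$$

is strictly unimodal and belongs to $\mathcal C_{n-1/2}$. It does not belong to $\mathcal C_n$, because $f^{-1/n}$ grows like $\|x\|_K^{1-1/(2n)}$ near $0$. By Theorem 6, this law and each of its nonsingular affine images have, at every level, a unique trimmed CH-center and a unique trimmed $\Phi$-mean for $\Phi(t)=t^k$, $k\ge2$.

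## 5. Sharpness of the Exponents

Our counterexamples are obtained by thickening laws carried by a segment. Write $x=(u,y)\in R\times R^{n-1}$. Let $\ell$ and $g_0$ be affine and positive on a bounded open interval $J$, with $\ell^{n-1}g_0^{-\beta}$ integrable. Let $Q$ be the law on $J\times\{0\}$ with density proportional to $\ell^{n-1}g_0^{-\beta}$. For $0<\varepsilon\le1$, let $Q^\varepsilon$ have density proportional to

$$(g_0(u)+\varepsilon\|x\|^2)^{-\beta}\quad\text{on }\{u\in J,\ \|y\|<\varepsilon\ell(u)\}. \tag{5.1}$$

Then $Q^\varepsilon\in\mathcal C_\beta$, and its density is strictly unimodal. The substitution $y=\varepsilon\ell(u)z$ and dominated convergence show that $Q^\varepsilon$ is weakly continuous in $\varepsilon\in[0,1]$, with $Q^0=Q$. If $\ell$ and $g_0$ stay bounded away from $0$, this continuity is joint in their coefficients.

For a law with compact connected support, the quantile function of $\|X-m\|$ is continuous on $(0,1)$. Hence $R_t$, $V_\Phi$ and $V_\infty$ are jointly continuous in $m$ and in the law, among such laws with supports in a fixed ball $B(0,R)$. For these laws $|R_t(m)-\|m\||\le R$, which keeps minimizers in a fixed compact set.

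We say that a family of functions $(F_\lambda)_{|\lambda|\le\Lambda}$ on $R^d$ is *split* by a hyperplane $H$ if no $F_\lambda$ has a minimizer in $H$, and $H$ separates the minimizers of $F_\Lambda$ from those of $F_{-\Lambda}$.

**Lemma 8.** *Let $F_{\varepsilon,\lambda}(z)$ be continuous on $[0,\varepsilon_0]\times[-\Lambda,\Lambda]\times R^d$. Assume that each $F_{\varepsilon,\lambda}$ has a minimizer and that all the minimizers lie in one compact set. If $(F_{0,\lambda})$ is split by $H$, then so is $(F_{\varepsilon,\lambda})$ for all small $\varepsilon$. For each such $\varepsilon$, some $F_{\varepsilon,\lambda}$ has a disconnected set of minimizers.*

*Proof.* The set of triples $(\varepsilon,\lambda,z)$ such that $z$ minimizes $F_{\varepsilon,\lambda}$ is compact. This gives the first assertion. For fixed small $\varepsilon$, the values of $\lambda$ for which there is a minimizer on a given side of $H$ form a nonempty closed set. The two sets so obtained cover $[-\Lambda,\Lambda]$, so they intersect. ∎

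**Theorem 9.** *Let $n\ge2$ and $\beta>0$.*

(a) *Let $\beta<n-\frac12$, $\alpha\in(0,1)$, and let $\Phi$ be a convex penalty. There exist $P\in\mathcal C_\beta$, with a strictly unimodal density, and a line $A$ such that the set of trimmed $\Phi$-means in $A$ is disconnected.*

(b) *Let $\beta<n-1$, $\alpha\in(0,1)$, and let $\Phi$ be any penalty. There exists $P\in\mathcal C_\beta$, with a strictly unimodal density, whose set of trimmed $\Phi$-means in $R^n$ is disconnected.*

(c) *Let $1\le p\le2$, $\beta<n-1+1/p$ and $\Phi(t)=t^p$. For every $\alpha$ close enough to $1$ there exists $P\in\mathcal C_\beta$ such that $V_\Phi$ is not convex.*

*Statements (a) and (b) also hold for CH-centers.*

*Proof.* The classes are nested, so in (a) and (c) we may assume that $\theta=\beta-n+1>0$. For a law on the first axis, we write $R_t(c)$ for its radius at the point $(c,0)$.

(a) Here $\theta<1/2$. Take $J=(0,1)$ and $\ell=g_0=u$, so that $Q$ is the restriction of $\mu_\theta$ to $(0,1)$. For $c$ in the nonempty interval

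$$K=\big(a^q/2,\ (1+(1-a)^q)/2\big)$$

we have $R_t(c)=H_t(c)$ for all $t\le a$. Put $W(c)=a^{-1}\int_0^aR_t(c)^2\,dt$, or $W(c)=R_a(c)^2$ in the Chebyshev case. By Lemma 1(b), $W$ is strictly concave on $K$.

Fix $c^*\in K$. This point minimizes none of the functions $W(c)+2\lambda c$. Since $W(c)\ge\operatorname{dist}(c,J)^2$, these functions have minimizers. For large $\Lambda$, the minimizers lie to the left of $c^*$ when $\lambda=\Lambda$ and to the right when $\lambda=-\Lambda$. So the family is split by $\{c^*\}$.

Choose $d>0$ at which $\Phi$ is differentiable. Then $\Phi'(d)>0$. Let $Q_\delta$ be the image of $Q$ under $x\mapsto\delta x$, and consider the lines

$$m(c)=(\delta c,\ d+\delta^2\lambda c/d,\ 0,\dots,0),\qquad c\in R .$$

The radii of $Q_\delta$ along them satisfy

$$R_t(m(c);Q_\delta)^2=d^2+\delta^2\big(R_t(c)^2+2\lambda c+\delta^2\lambda^2c^2/d^2\big). \tag{5.2}$$

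Hence, uniformly for bounded $c$ and $\lambda$,

$$\frac{2d}{\delta^2\Phi'(d)}\big(V_\Phi(m(c);Q_\delta)-\Phi(d)\big)\longrightarrow W(c)+2\lambda c\qquad(\delta\to0).$$

In the Chebyshev case the same holds for $(V_\infty^2-d^2)/\delta^2$, with any $d>0$.

The bracket in (5.2) is at most $1$ for $c=0$, and exceeds $1$ once $|c|$ is larger than a constant depending only on $\Lambda$. So the minimizers stay bounded. By Lemma 8, the criteria for $Q_\delta$ along these lines form a split family for some $\delta>0$.

Fix this $\delta$. The law $Q_\delta$ is again of the type described above, with $J=(0,\delta)$. A second application of Lemma 8, to the laws $(Q_\delta)^\varepsilon$, proves (a).

(b) Take $J=(-1,1)$ and

$$\ell=1+\eta u,\qquad g_0=1+\frac{(n-1)\eta-\lambda\eta^2}{\beta}\,u,\qquad|\lambda|\le\Lambda=2\zeta+1,$$

where

$$\zeta=\frac{n-1}2\Big(\frac{n-1}\beta-1\Big)>0 .$$

As $\eta\to0$, the density of $Q$ is

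$$\rho(u)=\tfrac12\big[1+\eta^2\big(\lambda u+\zeta(u^2-\tfrac13)\big)+O(\eta^3)\big],$$

uniformly in $u$ and $\lambda$, and the expansion may be differentiated in $u$. Integrating it, we find for $|c|\le\alpha/2$ and $t\le a$, again uniformly,

$$R_t(c)=t\big[1-\eta^2\big(\lambda c+\zeta c^2+\zeta(t^2-1)/3\big)+O(\eta^3)\big].$$

Fix $\eta$ small. For each $\lambda$, choose $c=\pm\alpha/2$ with $\lambda c\ge0$. Then $R_t(c)<R_t(0)$ for all $t\le a$, so the origin is not a minimizer. All minimizers for $Q$ lie on the first axis, since projection onto it reduces every distance to the support. Thus none lies in $H=\{u=0\}$.

For $\lambda=\Lambda$ the density $\rho$ is strictly increasing on $J$. Let $c>0$ and $r=R_t(-c)$. The interval $(-c-r,-c+r)\cap J$ is nonempty and different from $J$, so its midpoint is negative. Its reflection therefore has larger mass, and $R_t(c)<R_t(-c)$. Hence all minimizers lie in $\{u>0\}$. In the same way, for $\lambda=-\Lambda$ they lie in $\{u<0\}$.

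The family is split by $H$, and Lemma 8 applied to the laws (5.1) proves (b).

(c) Here $p\theta<1$. Take $Q$ as in (a), and $C=C(p,\theta)$ as in Lemma 1(c). For small $a$ we have $[\frac13,\frac23]\subset K\cap(Ca^q,\infty)$. Then every $R_t^p$ with $t\le a$ is strictly concave on $[\frac13,\frac23]$. So the value of $V_\Phi$ at $\frac12$ exceeds the average of its values at $\frac13$ and $\frac23$. This strict inequality persists for $Q^\varepsilon$ when $\varepsilon$ is small. ∎

Theorems 6 and 9(a) together give the exact exponent.

**Corollary 10.** *Let $n\ge2$, $\alpha\in(0,1)$ and $\Phi\in\mathcal F_2$. The following are equivalent:*

(a) $\beta\ge n-\frac12$.

(b) *Every law in $\mathcal C_\beta$ with a strictly unimodal density has exactly one impartial trimmed $\Phi$-mean at level $\alpha$ in each nonempty closed convex set.*

(c) *Every such law has exactly one impartial trimmed CH-center at level $\alpha$ in each nonempty closed convex set.*

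*Remark 11.* Two questions remain open. For $A=R^n$, and $\Phi\in\mathcal F_2$ or the Chebyshev criterion, we have not decided uniqueness when $n-1\le\beta<n-\frac12$. We conjecture that it holds for strictly unimodal densities; for $n=1$ the exponent $n-1$ corresponds formally to the unimodality assumed in [7]. For $\Phi\in\mathcal F_p$ with $1\le p<2$, our results only place the critical exponent for uniqueness in convex sets between $n-\frac12$ and $n-1+1/p$.
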